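# How Far Can Interspike Interval Variance Depart from Inter-Phase Interval Variance? A Floquet Bound and a Cube-Root Law at Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a neuron's interspike interval (ISI) depends on the rule that assigns a time to each spike. For a Langevin Hodgkin–Huxley model, Pu and Thomas found numerically that the usual rules agree, to within a few percent, with the variance of the inter-phase interval (IPI). We ask how large the disagreement can be for a linearly stable limit cycle as the noise intensity $\epsilon$ tends to zero.

For spikes timed at any transverse Poincaré section, we show that the limiting ratio of ISI to IPI variance is at least $1/\kappa$, where $\kappa$ is an explicit function of the Floquet multipliers. The bound holds for each noise source separately and is sharp among smooth oscillators with those multipliers.

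Timing a continuously observed spike by its steepest rise behaves differently. If that maximum is unique and nondegenerate, the variance of each ISI in the Langevin model is $A\epsilon^{2/3}+B\epsilon+o(\epsilon)$, and we compute both coefficients. The first involves Chernoff's distribution, depends only on transitions into and out of conducting states, and is not additive over them. The second is additive, but contains a signed term with no counterpart for sections. The expansion applies to the peak times of any smooth observable with such a maximum on which the noise acts directly.

## 1 Introduction

A spike train is extracted from a voltage trace by a rule that picks one instant from each action potential. Three rules are in common use: the upward crossing of a threshold, the voltage peak, and the maximum of $dV/dt$. Without noise they give the same intervals. When ion channels gate at random, the shape of the spike fluctuates along with its timing, and the three rules give different ISI variances.

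Pu and Thomas [17] studied this ambiguity in a Hodgkin–Huxley (HH) model with one noise source for each directed edge of the channel state graphs. Their reference quantity is the variance of the return time to a mean–return-time isochron [2], the IPI variance. To leading order it is a sum of edge contributions, $\epsilon\sum_e\sigma^2_{\mathrm{IPI},e}$, where $\epsilon$ is inversely proportional to the number of channels. This decomposition supports stochastic shielding [18], which discards the noise on unimportant edges. In their weak-noise simulations all three rules came within a few percent of the IPI variance. They observed that the maximum of $dV/dt$ defines no Poincaré section, and left that rule unanalyzed.

We ask how much of this agreement is guaranteed. It is known that period variability depends on where the cycle is measured [14, 15]. Linearized return maps give formulas for interval statistics at a given section [10, 12, 19]. Our first result bounds these formulas over all sections. If $\mu_1,\dots,\mu_{d-1}$ are the nontrivial Floquet multipliers, then the weak-noise contributions of every edge $e$ satisfy

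$$
\sigma^2_{\mathrm{ISI},e}\ \ge\ \frac{\sigma^2_{\mathrm{IPI},e}}{\kappa},
\qquad
\kappa=1+\sum_{j=1}^{d-1}\frac{1-|\mu_j|^2}{|1-\mu_j|^2}. \tag{1}
$$

Our main result concerns the third rule. Assuming a unique nondegenerate maximum of $dV/dt$ along the cycle, the $k$th interval satisfies, for fixed $k$,

$$
\operatorname{Var}I_k=2v\Big(\frac{\epsilon\nu^2}{a^2}\Big)^{2/3}
+\epsilon\Big[\operatorname{Var}(\xi_{k+1}-\xi_k)+2\,\ell\cdot(I-M)h\Big]+o(\epsilon). \tag{2}
$$

Here $v\approx0.2636$ is the variance of Chernoff's distribution, $2a$ is the curvature of $dV/dt$ at its maximum, and $\epsilon\nu^2$ is the intensity of the noise acting on $dV/dt$ there. The first term in brackets is the ISI coefficient of the section on which the drift of $dV/dt$ vanishes. The second, in which $M$ is the monodromy matrix, appears because the fluctuations that decide where the maximum falls also move the oscillator. The remaining symbols are defined in §2 and §4.1.

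The $\epsilon^{1/3}$ scale for the location of a single noisy maximum is classical [1, 3, 4, 5, 13]. It says nothing about order $\epsilon$, which is the order of the IPI variance. To our knowledge, the order-$\epsilon$ term in (2), the corresponding covariances between spikes, and the bound (1) are new.

Section 2 sets up the model and the detectors. We prove (1) in §3 and (2) in §4. Section 5 works out an example, and §6 discusses related work and limitations.

## 2 Definitions, Notation and Terminology

### 2.1 The Langevin model

We consider the Itô equation

$$
dX=F(X)\,dt+\sqrt\epsilon\,G(X)\,dW,\qquad X\in\mathbb R^d. \tag{3}
$$

The columns $G_e$ of $G$ are indexed by a finite set of noise sources, which we call edges. Throughout we assume the following.

**A1.** The equation $\dot x=F(x)$ has an orbit $\gamma$ of period $T$ whose nontrivial Floquet multipliers satisfy $|\mu_j|<1$. The functions $F$ and $G$ are smooth near $\gamma$.

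In the HH model of [17], $X$ consists of the voltage and the channel state occupancies. Two conservation laws reduce the dimension to $d=12$. The voltage receives no noise directly:

$$
\frac{dV}{dt}=F_V(X)=\frac1C\Big[I_{\rm app}-g_L(V-V_L)-\sum_{\rm ion}\bar g_{\rm ion}\,x_{\rm ion}\,(V-V_{\rm ion})\Big], \tag{4}
$$

where $x_{\rm Na}$ and $x_{\rm K}$ are the open fractions. The noise columns are

$$
G_e=\zeta_e\sqrt{\alpha_e(V)X_{i(e)}/N_e}.
$$

Here $\zeta_e$ is the stoichiometry vector of edge $e$, $\alpha_e$ its rate, $i(e)$ its source state, and $N_e/\epsilon$ the number of channels of its type. Occupancies are positive on a periodic orbit, so $G$ is smooth near it.

### 2.2 Linearization and the IPI variance

We choose the time origin so that the noiseless detector fires at the times $kT$, and we start from $X(-T/2)=\gamma(-T/2)$. Write $F_0=F(\gamma(0))$ and $G_0=G(\gamma(0))$. Let $U$ solve

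$$
dU=DF(\gamma(t))\,U\,dt+G(\gamma(t))\,dW,\qquad U(-T/2)=0.
$$

Let $\Phi(t,s)$ be the propagator of $\dot u=DF(\gamma(t))u$, and put $M=\Phi(T,0)$. By A1, $M^n\to F_0Z^\top$ geometrically, where $Z$ is the infinitesimal phase response at phase zero and $Z\cdot F_0=1$. The leading-order edge contributions of [17] can be written

$$
\sigma^2_{\mathrm{IPI},e}=\int_{-T}^0\big(Z\cdot x_e(t)\big)^2dt,
\qquad x_e(t)=\Phi(0,t)\,G_e(\gamma(t)). \tag{5}
$$

We take (5) as a definition and put $\sigma^2_{\rm IPI}=\sum_e\sigma^2_{\mathrm{IPI},e}$. Symbols $\sigma^2$ always exclude the factor $\epsilon$.

### 2.3 Spike detectors

**Definition 1 (section detector).** Let $\varsigma$ be a smooth function near $\gamma(0)$, with $\varsigma(\gamma(0))=0$ and $\frac{d}{dt}\varsigma(\gamma(t))>0$ for $|t|\le r_0<T/2$. For $k\ge0$, the spike time $\tau_k$ is the first zero of $\varsigma(X(t))$ with $|t-kT|\le r_0$, or $kT$ if there is none. The normal of the detector is $\ell=-\nabla\varsigma/(\nabla\varsigma\cdot F_0)$, evaluated at $\gamma(0)$.

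Voltage thresholds ($\varsigma=V-v_{\rm th}$) and nondegenerate voltage peaks ($\varsigma=-F_V$) are section detectors for the HH model. An isochron has $\ell=-Z$.

**Definition 2 (maximum detector).** Let $f$ be a smooth function. For $k\ge0$, the spike time $\tau_k$ is the first maximizer of $f(X(t))$ on $[kT-T/2,\,kT+T/2]$.

The steepest-rise rule is the case $f=F_V$. For maximum detectors we always assume the following.

**A2.** The function $f(\gamma(t))$ attains its maximum over $[-T/2,T/2]$ only at $t=0$, where its second derivative is $-2a<0$.

For either kind of detector, $I_k=\tau_{k+1}-\tau_k$ is the $k$th ISI.

### 2.4 Small-noise estimates

We call an event *negligible* if its probability is $O(\epsilon^p)$ for every $p$. We write $\|\cdot\|_p$ for the $L^p$ norm, and $K$ for constants independent of $\epsilon$.

We modify $F$, $G$ and $f$ away from $\gamma$ so that they are smooth and compactly supported. By the first estimate below, this changes the path on a fixed time interval only on a negligible event. Since each $\tau_k$ is bounded, none of our expansions is affected.

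**Lemma 1.** *On any fixed time interval, and for every $p<\infty$,*

$$
\big\|\sup|X-\gamma|\big\|_p=O(\epsilon^{1/2}),\qquad
\big\|\sup|X-\gamma-\sqrt\epsilon\,U|\big\|_p=O(\epsilon).
$$

*For a maximum detector, $\|\tau_k-kT\|_p=O(\epsilon^{1/3})$.*

The proof is in Appendix A.

## 3 A Lower Bound for Section Detectors

**Theorem 1 (Floquet bound).** *Assume A1, and consider a section detector with normal $\ell$. Put $c_0(x)=\ell\cdot x$ and $c_j(x)=\ell\cdot M^{j-1}(M-I)x$ for $j\ge1$. Then*

$$
\lim_{k\to\infty}\lim_{\epsilon\to0}\frac{\operatorname{Var}I_k}{\epsilon}=\sum_e\sigma^2_{\mathrm{ISI},e},
\qquad
\sigma^2_{\mathrm{ISI},e}=\int_{-T}^0\sum_{j\ge0}c_j(x_e(t))^2\,dt, \tag{6}
$$

*and (1) holds for every edge.*

*Conversely, take any list of $d-1\ge1$ numbers in the open unit disc that is closed under conjugation and has positive product. There are a system (3) with these multipliers and $\sigma^2_{\rm IPI}>0$, and a section detector, for which (1) is an equality.*

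**Remark 1.** For a planar oscillator $1/\kappa=(1-\mu)/2$, and for a strongly attracting cycle $\kappa\approx d$. Since the bound holds edge by edge, a measurement of an edge's ISI contribution at any one threshold bounds its IPI contribution from above.

*Proof.* We proceed in three steps.

**1. The variance formula.** This step is the usual linearization. Outside a negligible event, $\varsigma(X)$ changes sign in the $k$th window and $|\tau_k-kT|\le K\sup|X-\gamma|$. Hence $(\tau_k-kT)/\sqrt\epsilon$ is bounded in every $L^p$. Expanding $\varsigma(X(\tau_k))=0$ with Lemma 1 shows that it converges in probability, and so in $L^2$, to

$$
\xi_k=\ell\cdot U(kT). \tag{7}
$$

We have $U(kT)=\sum_{j=0}^kM^j\omega_{k-j}$, where the $\omega_i$ are independent centered Gaussian vectors. For $i\ge1$ their covariance is $\sum_e\int_{-T}^0x_ex_e^\top dt$. Therefore

$$
\xi_{k+1}-\xi_k=\sum_{j=0}^{k+1}c_j(\omega_{k+1-j}).
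$$

The $c_j$ decay geometrically, and (6) follows.

**2. The inequality.** Fix $x\in\mathbb R^d$ and put

$$
H(z)=\sum_{j\ge0}c_j(x)z^j=(1-z)\,\ell\cdot(I-zM)^{-1}x .
$$

Since $\ell\cdot F_0=-1$, we have $H(1)=\lim_n\ell\cdot M^nx=-Z\cdot x$.

Also $\det(I-zM)=(1-z)\prod_j(1-\mu_jz)$. By Cramer's rule, $H$ lies in the $d$-dimensional space

$$
\mathcal H=\Big\{P(z)\Big/\prod_{j<d}(1-\mu_jz)\ :\ \deg P\le d-1\Big\}.
$$

Give $\mathcal H$ the $\ell^2$ norm of the Taylor coefficients. With $\mu_d=0$, the Takenaka–Malmquist functions (see [16])

$$
E_j(z)=\frac{\sqrt{1-|\mu_j|^2}}{1-\mu_jz}\prod_{i<j}\frac{z-\bar\mu_i}{1-\mu_iz},\qquad 1\le j\le d,
$$

form an orthonormal basis of $\mathcal H$. Indeed, each factor in the product has modulus one on the unit circle, and the inner product with $(1-\mu z)^{-1}$ evaluates a function at $\bar\mu$.

We have $\sum_j|E_j(1)|^2=\kappa$, so the Cauchy–Schwarz inequality gives

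$$
(Z\cdot x)^2=|H(1)|^2\le\kappa\sum_{j\ge0}c_j(x)^2. \tag{8}
$$

Taking $x=x_e(t)$ and integrating proves (1).

**3. Sharpness.** Equality holds in (8) when $H$ is a multiple of $H_*=\sum_j\overline{E_j(1)}E_j$. This is the unique element of $\mathcal H$ that represents evaluation at $1$. Its coefficients are real, because $\mathcal H$ is closed under conjugation of coefficients.

Let $N$ be the real companion matrix with eigenvalues $\mu_1,\dots,\mu_{d-1}$. Since $\det N>0$, there is a smooth path $\Psi(\theta)$, $-T\le\theta\le0$, of invertible matrices from $I$ to $N$, constant near both ends. On $(\mathbb R/T\mathbb Z)\times\mathbb R^{d-1}$, set

$$
F(\theta,y)=\big(1,\ \Psi'(\theta)\Psi(\theta)^{-1}y\big).
$$

The orbit $y=0$ has $M=\operatorname{diag}(1,N)$. This matrix has a cyclic vector $x$, because $N$ has one and $1$ is not an eigenvalue of $N$.

Take a single noise column $G=\chi(\theta)\Phi(\theta,0)x$, where $\chi$ is a nonzero bump function on $(-T,0)$. Then $x_e(t)=\chi(t)x$.

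Since $x$ is cyclic, the linear map $\ell\mapsto H$ is injective on $\mathbb R^d$. It is therefore onto the real elements of $\mathcal H$, and we can choose $\ell$ with $H=H_*$. Then $(\ell\cdot F_0)(Z\cdot x)=H_*(1)=\kappa\ne0$. So $\sigma^2_{\rm IPI}>0$, and we may rescale $\ell$ to satisfy $\ell\cdot F_0=-1$. The section with this normal gives equality in (1).

Finally, transport the vector fields and the section to a tubular neighborhood of a circle in $\mathbb R^d$. The coefficients (5) and (6) are unchanged. ∎

## 4 The Cube-Root Law for Maximum Detectors

### 4.1 Assumptions and coefficients

Put $b=F\cdot\nabla f$ and $g=G^\top\nabla f$. Itô's formula gives

$$
df(X)=\big(b(X)+O(\epsilon)\big)\,dt+\sqrt\epsilon\,g(X)\cdot dW. \tag{9}
$$

We need the noise to act directly on $f$ at the maximum.

**A3.** The vector $g_0=g(\gamma(0))$ has length $\nu>0$.

Define

$$
\delta=\Big(\frac{\epsilon\nu^2}{a^2}\Big)^{1/3},\qquad
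\ell=\frac{\nabla b(\gamma(0))}{2a},\qquad
h=\frac{G_0g_0}{2a}.
$$

By A2, $\ell\cdot F_0=-1$, so $\ell$ is the normal of the transverse section $\{b=0\}$. We define $\xi_k$ by (7) with this $\ell$.

For the steepest-rise rule in the HH model, (4) gives

$$
g_{0,e}^2=\Big(\frac{\bar g_{\rm ion}(V-V_{\rm ion})}{C}\Big)^2\,\frac{\alpha_e(V)X_{i(e)}}{N_e}\quad\text{at }\gamma(0) \tag{10}
$$

if $e$ enters or leaves a conducting state, and $g_{0,e}=0$ otherwise. Since $V_{\rm Na}\ne V_{\rm K}$, A3 holds automatically.

Let $B$ be a two-sided standard Brownian motion. The almost surely unique maximizer $\mathsf S$ of $B(s)-s^2$ has Chernoff's distribution. It is symmetric and has moments of all orders [3, 7], and $v=\mathbb E\,\mathsf S^2\approx0.2636$ [8].

### 4.2 Two-term expansion

**Theorem 2 (covariance of spike times).** *Assume A1–A3. For fixed $k,l\ge0$ and every $r<7/6$, the spike times of the maximum detector satisfy*

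$$
\operatorname{Cov}(\tau_k,\tau_l)=v\,\delta^2\,\mathbf 1_{\{k=l\}}
+\epsilon\Big[\operatorname{Cov}(\xi_k,\xi_l)+\ell\cdot M^{|k-l|}h\Big]+O(\epsilon^r) \tag{11}
$$

*as $\epsilon\to0$. In particular (2) holds. As $k\to\infty$, the bracket in (2) converges to*

$$
\sum_e\Big[\sigma^2_{\mathrm{ISI},e}+\frac{g_{0,e}}{a}\,\ell\cdot(I-M)G_e(\gamma(0))\Big], \tag{12}
$$

*where $\sigma^2_{\mathrm{ISI},e}$ is the coefficient (6) of the section $\{b=0\}$.*

**Remark 2.** One might expect $\tau_k$ to be the crossing time of $\{b=0\}$ plus an independent error $\delta\mathsf S$. That description misses the term $\ell\cdot M^{|k-l|}h$, which is of the same order as the IPI variance.

For the proof, fix a small $\eta>0$ and put $L=\delta^{-\eta}$. We write $R=\tilde O(\delta^r)$ if $\|R\|_p=O(\delta^rL^c)$ for every $p$. The exponent $c$ may change from line to line but does not depend on $p$ or $\eta$. For a process, the bound refers to its supremum over the window in question. By Markov's inequality, $R=\tilde O(\delta^r)$ implies that $|R|\le\delta^rL^{c+1}$ outside a negligible event.

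We need two lemmas on Brownian motion with parabolic drift. For $|\beta|\le1$, put

$$
w_\beta(s)=B(s)-(s-\beta)^2,\qquad S(\beta)=\operatorname*{argmax}_{[-L,L]}w_\beta,\qquad D=B(L)-B(-L).
$$

Brownian increments are stationary. So $S(\beta)-\beta$ agrees with a copy of $\mathsf S$ outside an event that is negligible uniformly in $\beta$.

**Lemma 2.** *We have*

$$
\mathbb E[S(0)D]=\tfrac12+\tilde O(\delta),\qquad
\mathbb E\big[S(0)^2(D^2-2L)\big]=\tfrac12+\tilde O(\delta).
$$

*Proof.* By the Cameron–Martin theorem, the weight $e^{\lambda D-\lambda^2L}$ adds the drift $\lambda s$ to $B$. Thus, for $j=1,2$, $|\lambda|\le1$ and every $p$,

$$
\mathbb E\big[S(0)^je^{\lambda D-\lambda^2L}\big]=\mathbb E\,S(\lambda/2)^j=\mathbb E(\mathsf S+\lambda/2)^j+O(\delta^p).
$$

For $\lambda=\pm\delta$, the weight is $1+\lambda D+\frac12\lambda^2(D^2-2L)+\tilde O(\delta^3)$. Take the first central difference at $\lambda=0$ for $j=1$, and the second central difference for $j=2$. ∎

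The next lemma says that near-ties for the maximum are rare. Han and Kato [9] use an anti-concentration estimate for the same purpose. The version we need has a short proof.

**Lemma 3.** *For a continuous function $w$ on $[-L,L]$, let $\Gamma_x(w)=|\max_{s\ge x}w-\max_{s\le x}w|$. For every $p$, uniformly in $|x|\le L$, $|\beta|\le1$ and $\rho>0$,*

$$
\mathbb P\big(\Gamma_x(w_\beta)\le\rho\big)\le KL\rho+O(\delta^p).
$$

*Proof.* By time reversal we may assume $x\le0$. Let $\theta$ be the first $s\ge x$ at which $w_\beta(s)\ge\max_{[-L,x]}w_\beta-\rho$. It is a stopping time for the increments of $B$ from $-L$.

Outside a negligible event, $w_\beta<w_\beta(0)$ on $[L-1,L]$. In that case $\Gamma_x\le\rho$ forces $\theta\le L-1$, and $w_\beta$ rises by at most $2\rho$ during $[\theta,\theta+L^{-2}]$.

The drift of $w_\beta$ is at least $-3L$. By the strong Markov property and Brownian scaling, this event has probability at most

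$$
\mathbb P\Big(\max_{0\le u\le1}\big(B(u)-3u\big)\le2L\rho\Big).
$$

The maximum of a Brownian motion with constant drift over $[0,1]$ has a bounded density, which proves the claim. ∎

### 4.3 Proof of Theorem 2

The proof has four steps. The first three concern one spike, and in them we shift time so that $kT=0$. We repeatedly use $\sqrt\epsilon\,\nu=a\delta^{3/2}$.

**1. The path near the maximum.** Put $\nu(t)=|g(\gamma(t))|$. Near $t=0$, let $\psi$ be the inverse of $t\mapsto\int_0^t\nu(u)^2\nu^{-2}du$, so that $\psi(u)=u+c_2u^2+O(u^3)$. Choose smooth orthogonal matrices $Q(t)$ with first row $g(\gamma(t))^\top/\nu(t)$. Define

$$
t^\pm=\psi(\pm\delta L),\qquad
\mathbf B(s)=\delta^{-1/2}\int_0^{\psi(\delta s)}\frac{\nu(t)}{\nu}\,Q(t)\,dW(t),\quad|s|\le L.
$$

Then $\mathbf B$ is a standard two-sided vector Brownian motion. It is independent of the history $\mathcal F^-$ up to time $t^-$. Write $B$ for its first component. We have

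$$
W(\psi(\delta s))-W(t^-)=\delta^{1/2}Q(0)^\top\big(\mathbf B(s)-\mathbf B(-L)\big)+\tilde O(\delta^{3/2}). \tag{13}
$$

For $t\in[t^-,t^+]$, equation (9) and Lemma 1 give

$$
\begin{aligned}
f(X(t))-f(X(0))={}&f(\gamma(t))-f(\gamma(0))+\sqrt\epsilon\int_0^tg(\gamma)\cdot dW\\
&+\sqrt\epsilon\int_0^t\nabla b(\gamma)\cdot U\,du+\tilde O(\delta^{7/2}).
\end{aligned}
$$

The largest error is $\sqrt\epsilon\int_0^t(g(X)-g(\gamma))\cdot dW=\tilde O(\epsilon\delta^{1/2})$.

Set $t=\psi(\delta s)$ and divide by $a\delta^2$. The deterministic part becomes $-s^2+\delta c_3s^3/3+\tilde O(\delta^2)$ for some constant $c_3$. The stochastic integral becomes exactly $B(s)$. In the last integral we substitute

$$
\nabla b(\gamma(u))\cdot U(u)=2a\,\ell\cdot\big[U(t^-)+G_0(W(u)-W(t^-))\big]+\tilde O(\delta)
$$

and use (13). The result is

$$
\tilde w(s):=\frac{f(X(\psi(\delta s)))-f(X(0))}{a\delta^2}=w(s)+\tilde O(\delta^{3/2}), \tag{14}
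$$

where

$$
w(s)=B(s)+\delta\int_0^s\varphi(u)\,du-s^2+2\beta s,\qquad
\varphi(u)=c_3u^2+q\cdot\big(\mathbf B(u)-\mathbf B(-L)\big),
$$

$$
\beta=\frac{\sqrt\epsilon}{\delta}\,\xi_k^-,\qquad \xi_k^-=\ell\cdot U(t^-),\qquad q=\frac{2a}{\nu}\,Q(0)G_0^\top\ell .
$$

The first component of $q$ is $q_1=4a^2\,\ell\cdot h/\nu^2$.

The variable $\beta=\tilde O(\delta^{1/2})$ is $\mathcal F^-$-measurable. We reset it to zero on the negligible event $|\beta|>1/L$, which preserves (14). Finally, put

$$
S_k=\operatorname*{argmax}_{[-L,L]}w-\beta.
$$

**2. Moments of $S_k$.** With all integrals over $[-L,L]$, let

$$
\Xi(\mathbf B)=\int\varphi\,dB,\qquad \Lambda=\exp\Big(-\delta\,\Xi(\mathbf B)-\frac{\delta^2}2\int\varphi^2\Big).
$$

We have $\int\varphi^2\le K(L^5+L\sup|\mathbf B|^2)$, and $\delta^2L^5\to0$ for small $\eta$. Hence $\mathbb E\exp(p\delta^2\int\varphi^2)\to1$ for every $p$. Novikov's condition therefore holds, and $\Lambda^{\pm1}$ is bounded in every $L^p$ as $\delta\to0$. In particular, $\tilde O$ has the same meaning under $\mathbb P$ and under $\mathbb Q=\Lambda\mathbb P$.

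Let $\mathbf B'$ be obtained from $\mathbf B$ by adding $\delta\int_0^s\varphi$ to its first component. By Girsanov's theorem, under $\mathbb Q$ it is a Brownian motion independent of $\mathcal F^-$. So under $\mathbb Q$, given $\mathcal F^-$, the process $w$ has the law of $w_\beta+\beta^2$.

Since $\Xi(\mathbf B')-\Xi(\mathbf B)=\tilde O(\delta)$, we have

$$
\Lambda^{-1}=1+\delta\,\Xi(\mathbf B')+\tilde O(\delta^2).
$$

Consequently, for $j=1,2,3$,

$$
\mathbb E[S_k^j\mid\mathcal F^-]=\mathbb E\,\mathsf S^j+\delta\,m_j(\beta)+\tilde O(\delta^2),
$$

where $m_j(y)=\mathbb E[(S(y)-y)^j\,\Xi(\mathbf B)]$ for deterministic $y$.

For $|y|\le1/L$, a Cameron–Martin shift by $2ys$ replaces $S(y)$ with $S(0)$. It introduces the weight $e^{2yD-4y^2L}$. Both the deviation of this weight from $1$ and the change in $\Xi$ are $O(|y|L^c)$ in every $L^p$. Thus $m_j(y)=m_j(0)+O(|y|L^c)$, and

$$
\mathbb E[S_k^j\mid\mathcal F^-]=\mathbb E\,\mathsf S^j+\delta\,m_j(0)+\tilde O(\delta^{3/2}). \tag{15}
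$$

To evaluate $m_2(0)$, write

$$
\Xi(\mathbf B)=c_3\int u^2\,dB+\sum_{i\ge2}q_i\int\big(B_i(u)-B_i(-L)\big)\,dB+\frac{q_1}2(D^2-2L).
$$

The first term changes sign under $B(s)\mapsto B(-s)$. The $i$th term of the sum changes sign under $B_i\mapsto-B_i$. These maps preserve both the law of $\mathbf B$ and $S(0)^2$, so only the last term contributes. Lemma 2 gives

$$
m_2(0)=q_1/4+\tilde O(\delta). \tag{16}
$$

We also need the correlation between $S_k$ and the total noise in the window. Replacing $\Lambda^{-1}$ by $1$ and $\mathbf B$ by $\mathbf B'$ costs $\tilde O(\delta)$. Replacing $\beta$ by $0$, as above, costs $\tilde O(\delta^{1/2})$. By Lemma 2 and the independence of the components,

$$
\mathbb E\big[S_k\big(\mathbf B(L)-\mathbf B(-L)\big)\big]=(\tfrac12,0,\dots,0)^\top+\tilde O(\delta^{1/2}). \tag{17}
$$

**3. Return to the true maximizer.** Take $\rho=\delta^{3/2}L^c$ with $c$ large enough. By Lemma 1 and (14), outside a negligible event we have $\sup|\tilde w-w|\le\rho/2$ and $\tau_k=\psi(\delta\tilde S)$, where $\tilde S$ maximizes $\tilde w$ on $[-L,L]$.

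Every $x$ strictly between the maximizers of $\tilde w$ and $w$ then satisfies $\Gamma_x(w)\le\rho$. Hence

$$
|\tilde S-S_k-\beta|\le\int_{-L}^L\mathbf 1\{\Gamma_x(w)\le\rho\}\,dx.
$$

The event $\Lambda<\frac12$ is negligible, since $\log\Lambda=\tilde O(\delta)$. By Lemma 3,

$$
\mathbb P(\Gamma_x(w)\le\rho)\le2\,\mathbb Q(\Gamma_x(w)\le\rho)+\mathbb P(\Lambda<\tfrac12)\le KL\rho.
$$

So the integral has expectation $O(\delta^{3/2}L^c)$. Expanding $\psi$ and restoring the original time gives

$$
\tau_k-kT=\sqrt\epsilon\,\xi_k^-+J_k+R_k,\qquad J_k=\delta S_k+c_2\delta^2S_k^2,\qquad\mathbb E|R_k|=O(\delta^{5/2}L^c). \tag{18}
$$

All the other terms in (18) are $\tilde O(\delta)$, so $R_k$ is too. If $Y=\tilde O(\delta)$, splitting on the event $|Y|\le\delta L^{c+1}$ gives $\mathbb E|R_kY|=O(\delta^{7/2}L^c)$. We may therefore drop $R_k$ from all covariances, at a cost of $\tilde O(\delta^{7/2})$.

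**4. The covariances.** We now write $t_k^\pm$ and $\mathcal F_k^-$ for the window and history of spike $k$.

By (15), $\mathbb E[J_k\mid\mathcal F_k^-]$ is a constant of size $\tilde O(\delta^2)$ plus an error $\tilde O(\delta^{5/2})$. Therefore

$$
\operatorname{Cov}(J_k,Y)=\tilde O(\delta^{7/2})\quad\text{for every $\mathcal F_k^-$-measurable }Y=\tilde O(\delta). \tag{19}
$$

By (15), (16) and $\mathbb E\,\mathsf S^3=0$,

$$
\operatorname{Var}J_k=v\delta^2+\tfrac14q_1\delta^3+\tilde O(\delta^{7/2})
=v\delta^2+\epsilon\,\ell\cdot h+\tilde O(\delta^{7/2}).
$$

The covariance function of $U$ is Lipschitz, so

$$
\operatorname{Cov}(\xi_k^-,\xi_l^-)=\operatorname{Cov}(\xi_k,\xi_l)+O(\delta L).
$$

These three facts prove (11) for $k=l$, with error $\tilde O(\delta^{7/2})$.

For $l>k$, (19) disposes of every covariance involving $J_l$. It remains to compute $\sqrt\epsilon\operatorname{Cov}(J_k,\xi_l^-)$. Split the Wiener integral

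$$
\xi_l^-=\ell\cdot\int_{-T/2}^{t_l^-}\Phi(t_l^-,t)\,G(\gamma(t))\,dW(t)
$$

at $t_k^-$ and $t_k^+$. The early part, multiplied by $\sqrt\epsilon$, is covered by (19). The late part is independent of $J_k$. By (13), the middle part is

$$
\delta^{1/2}\,\ell\cdot M^{l-k}G_0Q(0)^\top\big(\mathbf B(L)-\mathbf B(-L)\big)+\tilde O(\delta^{3/2}).
$$

The first column of $Q(0)^\top$ is $g_0/\nu$, so (17) yields

$$
\sqrt\epsilon\operatorname{Cov}(J_k,\xi_l^-)
=\frac{\sqrt\epsilon\,\delta^{3/2}}{2\nu}\,\ell\cdot M^{l-k}G_0g_0+\tilde O(\delta^{7/2})
=\epsilon\,\ell\cdot M^{l-k}h+\tilde O(\delta^{7/2}).
$$

Since $\delta^{7/2}L^c=O(\epsilon^{7/6-c\eta/3})$ and $\eta$ can be taken arbitrarily small, (11) follows. Expanding $\operatorname{Var}(\tau_{k+1}-\tau_k)$ gives (2). Step 1 of the proof of Theorem 1 then gives (12). ∎

### 4.4 Consequences for interval statistics and shielding

**Corollary 1.** *Under A1–A3, for a maximum detector and fixed $k$, the following hold.*

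1. *If $\sigma^2_{\rm IPI}>0$, then $\operatorname{Var}I_k/(\epsilon\sigma^2_{\rm IPI})$ diverges like $\epsilon^{-1/3}$.*
2. *As $\epsilon\to0$, the correlation of $I_k$ with $I_{k+n}$ tends to $-\frac12$ for $n=1$ and to $0$ for $n\ge2$.*
3. *Suppose noise is kept only on an edge set $\mathcal A$ containing some $e$ with $g_{0,e}\neq0$. Then*
$$
\epsilon^{-2/3}\operatorname{Var}I_k\ \longrightarrow\ 2v\,a^{-4/3}\Big(\sum_{e\in\mathcal A}g_{0,e}^2\Big)^{2/3}.
$$
4. *In $\operatorname{Var}(\tau_{k+n}-\tau_k)$, the $\epsilon^{2/3}$ term is the same for all $n\ge1$. The coefficient of $\epsilon$ is $n\sigma^2_{\rm IPI}+O(1)$ as $n\to\infty$.*

*Proof.* Items 1–3 follow from (11), since shielding changes neither $\gamma$ nor $a$. For item 4, $M^n$ is bounded and

$$
\xi_{k+n}-\xi_k=\sum_{j<n}\ell\cdot M^j\omega_{k+n-j}+\ell\cdot(M^n-I)U(kT).
$$

The terms are independent, and the variance of the $j$th summand tends geometrically to $\sigma^2_{\rm IPI}$. ∎

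Thus, at leading order, it is the $3/2$ powers of the single-edge variances that add. By (10), the leading coefficient for the HH model is reproduced exactly by the six edges that touch a conducting state. In the numbering of [17], these are potassium edges 7 and 8 and sodium edges 13, 14, 19 and 20.

The exponent $2/3$ is not an artifact of the diffusion approximation. Consider the discrete HH model, in which each channel makes transition $e$ at rate $\alpha_e(V)$ and $V$ obeys (4). Start it within $O(\epsilon)$ of $\gamma(-T/2)$. At a jump, assign to $dV/dt$ the larger of its one-sided limits.

**Proposition 1.** *Assume A1 and A2 with $f=F_V$. In the discrete HH model, for fixed $k$ and $l$,*

$$
\operatorname{Cov}(\tau_k,\tau_l)=v\delta^2\mathbf 1_{\{k=l\}}+o(\epsilon^{2/3}).
$$

The proof follows the classical cube-root argument and is given in Appendix B.

## 5 An Explicit Example

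Take the planar oscillator

$$
F(x)=\tfrac\lambda2(1-|x|^2)\,x+(-x_2,x_1),\qquad G=I,\qquad\lambda>0.
$$

Its limit cycle is $\gamma(t)=(\cos t,\sin t)$, and $M=\operatorname{diag}(\mu,1)$ with $\mu=e^{-2\pi\lambda}$. The tangential part of $U$ is a standard Brownian motion, so $\sigma^2_{\rm IPI}=2\pi$. The radial part is an independent Ornstein–Uhlenbeck process with rate $\lambda$.

A section with normal $\ell=(u,-1)$ therefore has

$$
\sum_e\sigma^2_{\mathrm{ISI},e}=2\pi+u^2(1-\mu)/\lambda .
$$

This is unbounded in $u$, so Theorem 1 has no counterpart from above.

Now time each cycle by the peak of $f(x)=x_1$. Then $a=\frac12$, $\nu=1$, $\ell=(-\lambda,-1)$ and $h=(1,0)$. The section $\{b=0\}$ contributes $2\pi+\lambda(1-\mu)$ to (12), and the signed term contributes $-2\lambda(1-\mu)$. For late intervals, the two terms of (2) are

$$
2^{7/3}v\,\epsilon^{2/3}+\big[2\pi-\lambda(1-e^{-2\pi\lambda})\big]\,\epsilon .
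$$

Treating the Chernoff error as independent would give the wrong sign for the dependence on $\lambda$. For large $\lambda$, the coefficient of $\epsilon$ is negative, so it cannot be the ISI coefficient of any section.

The leading term is about $1.33\,\epsilon^{2/3}$. It exceeds $2\pi\epsilon$ when $\epsilon<0.0094$, which corresponds to an IPI coefficient of variation below about 3.9%.

## 6 Discussion

The agreement among spike detectors seen in [17] is not a general consequence of weak noise. A section preserves the order of the IPI variance and its additivity over edges, and can understate it by at most the factor $\kappa$. The steepest-rise rule preserves neither the order nor the additivity. It also produces a lag-one correlation tending to $-\frac12$. Negative interval correlations are often a sign of adaptation [19], but here the detector alone creates them. By contrast, intervals between isochron crossings are uncorrelated [11].

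### 6.1 Relation to other methods

Mori and Kori [14] and Mori and Mikhailov [15] computed how period variability depends on the checkpoint or observable. The linearization behind (6) also appears in [10, 12], and the function theory in (8) is classical. Theorem 1 adds the bound over all sections, its validity for each noise source, and its sharpness.

Barbour [1], Daniels and Skyrme [5] and Daniels [4] analyzed the maximum of a weakly noisy process whose mean path has a maximum, by reduction to Brownian motion with parabolic drift. The leading term of Theorem 2 and Proposition 1 are instances of their mechanism.

In statistics, Han and Kato [9] obtained Berry–Esseen bounds for Chernoff limits in isotonic regression, of order $n^{-1/3}$ up to logarithms. A relative error of that size corresponds here to $\delta^3\asymp\epsilon$, and so would leave our second coefficient undetermined. Optimal rates and a second-order expansion for maximum score estimators appear in [20]. These results concern a single estimator. In an oscillator, the noise near one maximum also enters the drift and is carried to later maxima, which is the source of the terms $\ell\cdot M^nh$.

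### 6.2 Limitations

We let $\epsilon\to0$ over a fixed number of cycles before letting $k\to\infty$. Skipped spikes and other rare events, which can affect stationary statistics at fixed $\epsilon$, lie outside the analysis. For the HH equations, A1 and A2 are assumed rather than proved.

Sharpness of (1) is proved among smooth oscillators, not among conductance-based ones. For discrete channels we prove only the leading term of (11).

Theorem 2 concerns a continuously observed trace, and we expect sampling or filtering on scales longer than $\delta$ to mask the cube-root term. That term is also small for a sharp action potential. Order-of-magnitude values for the HH model are $a\sim10^4\ \mathrm{mV\,ms^{-3}}$ and $\nu\sim10^2\ \mathrm{mV\,ms^{-3/2}}$. At $\sqrt\epsilon=0.028$, they give a $\delta$ of a few microseconds and $2v\delta^2\sim10^{-5}\ \mathrm{ms}^2$. This rough estimate is consistent with the simulations in [17], whose variances are about $4\times10^{-3}\ \mathrm{ms}^2$. The example in §5 indicates a much larger effect for rounded waveforms timed by their peaks.

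## Appendix A: Proof of Lemma 1

The first estimate follows from the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities.

The difference $X-\gamma-\sqrt\epsilon\,U$ solves the linearized equation with a drift forcing $O(|X-\gamma|^2)$ and a noise coefficient $O(\sqrt\epsilon\,|X-\gamma|)$. The same inequalities give the second estimate.

For the third, put $\Delta(t)=f(X(t))-f(\gamma(t))$. By (9), the first estimate and BDG, the oscillation of $\Delta$ on $[kT-r,kT+r]$ has $L^p$ norm at most $K\sqrt{\epsilon r}$ for $r\le T/2$.

By A2, $f(\gamma(0))-f(\gamma(t))\ge t^2/K$ on $[-T/2,T/2]$. If $r/2<|\tau_k-kT|\le r$, it follows that $\Delta(\tau_k)-\Delta(kT)\ge r^2/K$. Markov's inequality gives, for every $p$,

$$
\mathbb P\big(r/2<|\tau_k-kT|\le r\big)\le K_p\,(\epsilon/r^3)^{p/2}.
$$

Summing over the values $r=2^{-j}T/2$ that are at least $\epsilon^{1/3}$ bounds every moment of $\epsilon^{-1/3}|\tau_k-kT|$. ∎

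## Appendix B: Proof of Proposition 1

In the discrete model the occupancies lie in $[0,1]$, so the voltage and the rates are bounded [17, Lemma 1]. The process $X-\int F(X)\,dt$ is a martingale with jumps $O(\epsilon)$ and predictable covariation $\epsilon\int GG^\top dt$.

The voltage is continuous, and $f=F_V$ is affine in the occupancies. Hence $f(X)-\int b(X)\,dt$ is also a martingale, with jumps $O(\epsilon)$ and predictable variation $\epsilon\int|g(X)|^2dt$.

By the Burkholder–Rosenthal inequality, the oscillation of either martingale over a time $r$ has $L^p$ norm $O(\sqrt{\epsilon r}+\epsilon)$. The proofs of the first and third estimates of Lemma 1 therefore apply unchanged.

Fix $L_0$ and consider, for finitely many $k$, the processes

$$
s\longmapsto\frac{f(X(kT+\delta s))-f(X(kT))}{a\delta^2},\qquad|s|\le L_0 .
$$

Their drift parts converge uniformly in probability to $-s^2$. Their martingale parts have jumps $O(\delta)$, and their predictable variations converge to the elapsed time.

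Concatenate the martingale increments over the disjoint windows, and apply the martingale central limit theorem [6, Theorem 7.1.4]. The processes then converge jointly to independent copies of $B(s)-s^2$. Each limit is continuous and has a unique maximizer on $[-L_0,L_0]$, so the restricted maximizers converge jointly.

The moment bounds on $(\tau_k-kT)/\delta$ allow us to let $L_0\to\infty$, and they give uniform integrability. These variables thus converge, together with their moments, to independent copies of $\mathsf S$. ∎

## References

1. A. D. Barbour, A note on the maximum size of a closed epidemic. *J. Roy. Statist. Soc. B* 37 (1975).
2. A. Cao, B. Lindner, P. J. Thomas, A partial differential equation for the mean–return-time phase of planar stochastic oscillators. *SIAM J. Appl. Math.* 80 (2020).
3. H. Chernoff, Estimation of the mode. *Ann. Inst. Statist. Math.* 16 (1964).
4. H. E. Daniels, The maximum of a Gaussian process whose mean path has a maximum, with an application to the strength of bundles of fibres. *Adv. Appl. Probab.* 21 (1989).
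5. H. E. Daniels, T. H. R. Skyrme, The maximum of a random walk whose mean path has a maximum. *Adv. Appl. Probab.* 17 (1985).
6. S. N. Ethier, T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley (1986).
7. P. Groeneboom, Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81 (1989).
8. P. Groeneboom, J. A. Wellner, Computing Chernoff's distribution. *J. Comput. Graph. Statist.* 10 (2001).
9. Q. Han, K. Kato, Berry–Esseen bounds for Chernoff-type non-standard asymptotics in isotonic regression. arXiv:1910.09662.
10. P. Hitczenko, G. S. Medvedev, The Poincaré map of randomly perturbed periodic motion. *J. Nonlinear Sci.* 23 (2013).
11. K. Holzhausen, L. Ramlow, S. Pu, P. J. Thomas, B. Lindner, Mean-return-time phase of a stochastic oscillator provides an approximate renewal description for the associated point process. *Biol. Cybern.* 116 (2022).
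12. A. J. Karamchandani, Events in noise-driven oscillators: Markov renewal processes and the "unruly" breakdown of phase-reduction theory. arXiv:2411.05792.
13. J. Kim, D. Pollard, Cube root asymptotics. *Ann. Statist.* 18 (1990).
14. F. Mori, H. Kori, Period variability of coupled noisy oscillators. arXiv:1302.1344.
15. F. Mori, A. S. Mikhailov, Precision of collective oscillations in complex dynamical systems with noise. *Phys. Rev. E* 93 (2016).
16. B. Ninness, F. Gustafsson, A unifying construction of orthonormal bases for system identification. *IEEE Trans. Automat. Control* 42 (1997).
17. S. Pu, P. J. Thomas, Resolving molecular contributions of ion channel noise to interspike interval variability through stochastic shielding. arXiv:2011.08444.
18. N. T. Schmandt, R. F. Galán, Stochastic-shielding approximation of Markov chains and its application to efficiently simulate random ion-channel gating. *Phys. Rev. Lett.* 109 (2012).
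19. T. Schwalger, B. Lindner, Patterns of interval correlations in neural oscillators with adaptation. arXiv:1303.1018.
20. Optimal rates of distributional approximation for maximum score estimators and choice of maximizers. arXiv:2612.50438.
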